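# The Model Capacity Required for Risk-Sensitive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a model of a Markov decision process must contain in order to plan for a risk measure of the return from every starting state. With $S$ states and $A$ actions, $S\log_2A$ bits suffice for the mean. We prove that savings of this kind are impossible for every bounded spectral risk measure whose spectrum has nonzero slope on a set of positive measure. For any one such measure, with effective horizon $H$ and accuracy $\varepsilon$ on the normalized return, the required capacity is $\tilde\Theta(SAH/\varepsilon^2)$ bits. This holds for polynomially large $S$, under logarithmic conditions on $H$ and $\varepsilon$. When $\varepsilon$ is about $S^{-1/2}$, a near-optimal policy can require $\tilde\Omega(S^2)$ bits, as many as a transition matrix. The upper bound is attained by one decision-aware model that serves all bounded spectral risk measures at once. Finally, we show that the capacity per state is bounded by a polynomial in $1/\varepsilon$, uniformly in the horizon, exactly when the spectral risk measure is a finite mixture of CVaRs.

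## 1 Introduction

A model-based agent rarely has room to represent its environment faithfully. Decision-aware model learning responds by keeping only what the planner will use (Farahmand et al., 2017; Farahmand, 2018; Grimm et al., 2020, 2021), and Arumugam & Van Roy (2022) cast this as lossy compression. For the expected return the possible savings are large. One action per state describes an optimal policy, whatever the horizon and accuracy.

Kastner et al. (2023) brought this approach to risk-sensitive control. They showed that matching all return distributions lets a model plan for any risk measure among stationary policies, and argued that such matching is intractable. They then proposed to fix the risk measures of interest in advance and match only a few statistics. Their experiments include models of restricted capacity, but their theory leaves open how much capacity is needed.

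Several recent works ask what a capable agent must know about its environment. For one expected-return objective, an optimal policy carries exactly $S\log_2A$ bits under a uniform prior (Harwood et al., 2026). Results that recover stochastic dynamics assume competence on a rich family of goals or rewards (Richens et al., 2025; Letcher et al., 2026; Batra, 2026). Zhao et al. (2026) count the bits retained for risk-neutral policy evaluation. There are also sample complexity bounds for return distributions and for static risk measures (Rowland et al., 2024; Chávez & Li, 2026). These do not determine what has to be stored: the mean takes $\tilde\Theta(SAH/\varepsilon^2)$ samples (Azar et al., 2013), and nearly all of that data can then be discarded.

This paper asks: *given one reward function and one risk measure, how small can a model be while still supporting near-optimal planning?* Our contributions are the following.

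- We prove that a single spectral risk measure, such as the expected minimum of two independent returns, requires $\tilde\Omega(SAH/\varepsilon^2)$ bits in large environments, and $\tilde\Omega(S^2)$ bits at high accuracy. The bounds hold for every representation and every planner (Section 3).
- We construct a model of $\tilde O(SAH/\varepsilon^2)$ bits in which dynamic programming is near-optimal for all bounded spectral risk measures simultaneously. For the measures of Section 3, fixing the objective in advance therefore saves only logarithmic factors (Section 4).
- We classify the spectral risk measures that admit polynomial, horizon-free capacity per state. They are the finite mixtures of CVaRs (Section 5).

All proofs are in Appendix A.

### Notation

We write $[n]=\{1,\dots,n\}$. For a law $\nu$ on $[0,1]$, $F_\nu$ is its distribution function, $F_\nu^{-1}$ its quantile function, and $\nu(u)=\int u\,d\nu$. The letters $c,C$ denote positive constants that may change between occurrences. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(SAH/\varepsilon)$ and constants depending on the risk measure. Throughout, $S,A,H\ge2$, $\varepsilon\in(0,\frac12]$, and
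$$\Lambda=\log_2(AH/\varepsilon).$$

## 2 Background

An MDP has a state space $\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A$, a transition kernel $P$, a known reward function $r:\mathcal X\times\mathcal A\to[0,1]$, and a discount factor $\gamma=1-1/H$. We use the normalized return
$$Z=(1-\gamma)\sum_{t\ge0}\gamma^t r(X_t,A_t)\in[0,1],$$
and write $Z_t$ for the sum of its first $t$ terms. If accuracy is measured on the unnormalized return, $H/\varepsilon^2$ becomes $H^3/\varepsilon^2$.

Policies may use the whole history and private randomness. The law of $Z$ under a policy $\pi$ started at $x$ is $\eta^\pi(x)$. A risk measure $\rho$ maps laws on $[0,1]$ to real numbers, and $\pi$ is *$\varepsilon$-optimal* for $\rho$ if
$$\rho(\eta^\pi(x))\ge\sup_{\pi'}\rho(\eta^{\pi'}(x))-\varepsilon\qquad\text{for all }x\in\mathcal X.$$
Like Kastner et al. (2023), we require optimality from every state. Unlike them, we do not restrict to stationary policies, so an $\varepsilon$-optimal policy always exists.

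### 2.1 Model-based reinforcement learning and model capacity

**Definition 2.1.** A finite set $\mathcal M$ of models, together with a *planner* mapping $\mathcal M$ to policies, is *$\varepsilon$-sufficient* for $(\rho,r)$ if for every kernel $P$, some model in $\mathcal M$ is mapped to a policy that is $\varepsilon$-optimal in $P$. Its capacity is $\log_2|\mathcal M|$. We write $B_\rho(S,A,H,\varepsilon)$ for the least capacity of an $\varepsilon$-sufficient set, maximized over $r$.

The form of the models is unrestricted, and so is the way one is selected. Lower bounds on $B_\rho$ therefore apply to low-rank kernels, latent models, tables of return statistics and neural networks alike. A parametrization with $d$ parameters of $b$ bits each has capacity at most $db$. For the mean, $B_\rho\le S\log_2A$.

### 2.2 Risk-sensitive reinforcement learning

A *spectrum* is a bounded, non-negative, non-increasing, right-continuous function $\varphi$ on $[0,1]$ with integral one. It defines the spectral risk measure (Acerbi, 2002)
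$$\rho_\varphi(\nu)=\int_0^1F_\nu^{-1}(s)\,\varphi(s)\,ds.$$
We call $\varphi$ *sloped* if $\varphi'<0$ on a set of positive Lebesgue measure.

**Example 2.2.** The spectrum $\tau^{-1}\mathbf 1_{[0,\tau)}$ gives $\mathrm{CVaR}_\tau$. A spectrum takes finitely many values exactly when $\rho_\varphi$ is a finite mixture of CVaRs.

**Example 2.3.** The spectrum $2(1-s)$ gives $\mathbb E\min(Z,Z')$, where $Z'$ is an independent copy of $Z$. It is sloped. So are the exponential spectra, and so is $1+a(1-2s)$ for arbitrarily small $a>0$.

### 2.3 Planning with utilities

We call $\rho$ an *$L$-envelope*, for $L\ge1$, if $\rho(\nu)=\max_{u\in\mathcal U}\nu(u)$ for a compact set $\mathcal U$ of $L$-Lipschitz functions on $[0,1]$. Lipschitz expected utilities are envelopes. So is the mean-variance criterion, with the functions $z\mapsto z-\lambda(z-b)^2$ for $b\in[0,1]$. The next representation is known (Pichler, 2015; Bäuerle & Glauner, 2021).

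**Proposition 2.4.** *The measure $\rho_\varphi$ is a $\varphi(0)$-envelope of concave functions. If $\varphi$ takes only the values $\varphi_0>\dots>\varphi_q$, each of these functions is, up to an additive constant, of the form*
$$z\mapsto\varphi_qz+\sum_{i=1}^q(\varphi_{i-1}-\varphi_i)\min(z,\zeta_i),\qquad\zeta\in[0,1]^q.$$

Envelopes are optimized by dynamic programming on the state and the accumulated reward (Bäuerle & Ott, 2011; Bäuerle & Glauner, 2021). Given a kernel $\tilde P$, a depth $T$ and a utility $u$, set $V^u_T(x,z)=u(z)$ and, for $t<T$ and $z\in[0,1-\gamma^t]$,
$$V^u_t(x,z)=\max_a\sum_y\tilde P(y\,|\,x,a)\,V^u_{t+1}\big(y,\;z+(1-\gamma)\gamma^tr(x,a)\big).\tag{1}$$
Started at $x$, the *standard planner* picks $u\in\mathcal U$ maximizing $V_0^u(x,0)$. At each time $t<T$ it plays a maximizer of (1) at $(X_t,Z_t)$, and afterwards it acts arbitrarily.

## 3 Limitations of small models for risk-sensitive planning

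We begin with an example for $\rho=\mathbb E\min(Z,Z')$, ignoring a common discount factor. From a starting state $x_b$, where $b\in\{0,1\}$, the return is $b$ with probability $\frac12$. Otherwise the agent reaches a state $y$, where it chooses between a sure return of $\frac12$ and a gamble that pays $1$ with probability $0.6$ and $0$ otherwise.

From $x_0$ the two choices are worth $0.125$ and $0.09$. From $x_1$ they are worth $0.625$ and $0.64$. The agent arrives at $y$ at the same time and with the same accumulated reward in both cases, yet its best action differs. The branch that was not taken sets the utility the agent should maximize. This is its local utility in the sense of Machina (1982).

A single risk measure can thus assign different goals to different starting states. We now quantify how many.

**Definition 3.1.** Let $O=[M]\times\{0,1\}$. A risk measure $\rho$ *encodes $M$ goals with margin $\kappa\in(0,1]$* if there are $\tau\in(0,1)$ and laws $(\beta_j)_{j\in[M]}$, $(\nu_o)_{o\in O}$, supported on a common set of at most $1/\kappa$ points of $[0,1]$, with the following property. For a probability vector $p$ on $O$, let
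$$R_j(p)=\rho\Big((1-\tau)\beta_j+\tau\sum_op_o\nu_o\Big).$$
Then for every $j$, whenever $p'$ is supported on $\{(j,0),(j,1)\}$ and $p'_{j,1}\ge p_{j,1}$,
$$R_j(p')-R_j(p)\ge\kappa\,(p'_{j,1}-p_{j,1}).$$

In words, an agent facing the background risk $\beta_j$ wants to reach the outcome $(j,1)$. The property is preserved when $M$ or $\kappa$ is decreased.

**Proposition 3.2.** *Let $M\ge2$.*

1. *If $\varphi$ is sloped, then $\rho_\varphi$ encodes $M$ goals with margin $c_\varphi/\log^2M$.*
2. *If $\varphi$ takes infinitely many values, then for every integer $q\ge1$, $\rho_\varphi$ encodes $M$ goals with margin $c_{\varphi,q}M^{-8/q}$.*

A sloped spectrum therefore simulates polynomially many goals at a polylogarithmic cost in accuracy. As a first consequence, a near-optimal policy can be as large as a transition matrix.

**Theorem 3.3.** *Let $\varphi$ be sloped. There are $c,C$, depending only on $\varphi$, such that if $S\ge C$, $H\ge\log_2S$ and $\varepsilon\le c/(\sqrt S\log^2S)$, then*
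$$B_{\rho_\varphi}(S,A,H,\varepsilon)\ge\frac{c\,S^2}{\log S}.$$

Strehl et al. (2006) call an algorithm model-free when it uses $o(S^2A)$ space. With two actions, Theorem 3.3 leaves room for only a logarithmic saving over that benchmark.

The proof uses one uncertain transition per trajectory, and this yields about $\varepsilon^{-2}$ bits per state. To gain a factor of $H$, we let the trajectory drive a random walk for about $H$ steps. A bias of order $\varepsilon/\sqrt H$ per step then matters, and one transition law can hold about $H/\varepsilon^2$ independent biases of that size.

The difficulty is that different goals must read different biases from the same transition. An agent that may choose which bias to read after seeing the outcome can steer the walk without knowing any of them. We prevent this with a layered graph in which each goal is reachable along only one route. Graphs of this kind derive from the convexity argument of Behrend (1946); see also Hesse (2003).

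**Proposition 3.4.** *There is an absolute constant $C_0$ with the following property. Suppose a spectral risk measure $\rho$ encodes $\lceil(AH/\varepsilon)^{C_0}\rceil$ goals with margin $\kappa\ge C_0\varepsilon$. If $H\ge C_0\Lambda$ and $S\ge(AH/\varepsilon)^{C_0}$, then*
$$B_\rho(S,A,H,\varepsilon)\ge\frac{SAH\kappa^2}{C_0\,\varepsilon^2\Lambda^2}.$$

Together with Proposition 3.2, this gives our main lower bound.

**Theorem 3.5.** *Let $\varphi$ be sloped. There are $c,C$, depending only on $\varphi$, such that if $\varepsilon\le c/\Lambda^2$, $H\ge C\Lambda$ and $S\ge(AH/\varepsilon)^C$, then*
$$B_{\rho_\varphi}(S,A,H,\varepsilon)\ge\frac{c\,SAH}{\varepsilon^2\Lambda^6}.$$

The proofs of Theorems 3.3 and 3.5 give a distribution over kernels under which each fixed policy is $\varepsilon$-optimal with probability at most $2^{-B_0}$, where $B_0$ is the stated bound. A randomized learner that succeeds with probability $\frac12$ must therefore retain $B_0-1$ bits, even with unlimited data and computation. In particular, under Theorem 3.5 a table of return statistics needs $\tilde\Omega(H/\varepsilon^2)$ bits per state-action pair. By comparison, $O(1/\varepsilon)$ quantiles describe any one return distribution to Wasserstein accuracy $\varepsilon$.

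The bound also limits approximate statistical functional equivalence, in which a model is required to match a sketch of the return under a set of test policies (Kastner et al., 2023).

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, there is a reward function for which the following holds. Let $\psi$ map laws to $[0,1]^m$, let $\Pi$ be a finite set of policies, and let $b\in\mathbb N$. Suppose some planner maps $\tilde P$ to a policy that is $\varepsilon$-optimal in $P$ whenever the vectors $\psi(\eta^\pi(x))$, for $\pi\in\Pi$ and $x\in\mathcal X$, agree under the two kernels to within $2^{-b}$ in each coordinate. Then*
$$|\Pi|\,m\,b\ge\frac{c\,AH}{\varepsilon^2\Lambda^6}.$$

## 4 Constructing models of near-optimal capacity

We now show that Theorem 3.5 is tight. The models are ordinary stationary kernels on $\mathcal X$, and the planner is the standard one. We use a value-aware loss in the spirit of Farahmand (2018), whose test functions are the model's own value functions (1).

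**Definition 4.1.** Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. For a kernel $\tilde P$ and a depth $T$, define
$$e^u_t=\sum_y(P-\tilde P)(y\,|\,X_t,A_t)\,V^u_{t+1}(y,Z_{t+1}),\qquad\mathcal E(\tilde P)=\sup_{u\in\mathcal L,\;\pi,\;x}\mathbb E\sum_{t<T}|e^u_t|.$$
Here $V^u$ is computed in $\tilde P$, while the trajectory is generated by $\pi$ from $x$ in the true kernel $P$.

**Proposition 4.2.** *For every $L$-envelope, the standard planner run in $\tilde P$ returns a policy that is $2L(\mathcal E(\tilde P)+\gamma^T)$-optimal in $P$.*

**Theorem 4.3.** *Let $T=\lceil H\ln(4/\varepsilon)\rceil$. For every reward function there is a set $\mathcal M$ of kernels with*
$$\log_2|\mathcal M|\le\frac{C\,SAH}{\varepsilon^2}\log^5\frac{SAH}{\varepsilon},$$
*where $C$ is absolute, such that every $P$ has some $\tilde P\in\mathcal M$ with $\mathcal E(\tilde P)\le\varepsilon/4$. In this one model, the standard planner is $L\varepsilon$-optimal for every $L$-envelope and every $L\ge1$.*

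The construction starts from the uniform kernel and tilts a row whenever one of the model's value functions exposes an error. The list of corrections is the description of the model. Describing an object by the mistakes of an online learner is an idea found in Aaronson (2005) and Hardt & Rothblum (2010).

Naming a utility costs about $1/\varepsilon$ bits, which is too much to pay for every correction. We avoid this cost by chaining (Dudley, 1967), combined with a total-variance bound, related to that of Azar et al. (2013), for differences of value functions. Corrections at fine scales take longer to describe, and we make one only when it yields proportionally more progress.

Applying Theorem 4.3 with accuracy $\varepsilon/\varphi(0)$ gives the following.

**Corollary 4.4.** *Under the hypotheses of Theorem 3.5, $B_{\rho_\varphi}(S,A,H,\varepsilon)=\tilde\Theta(SAH/\varepsilon^2)$.*

## 5 Risk measures that admit small models

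The lower bound relies on a large supply of local utilities. When the supply is small, one can store a controller for each utility. For an $L$-envelope, let $\mathcal N(\alpha)$ be the least number of $L$-Lipschitz functions such that every $u\in\mathcal U$ is within $\alpha$ of one of them in the uniform norm, up to an additive constant.

**Proposition 5.1.** *Every $L$-envelope satisfies $B_\rho(S,A,H,\varepsilon)\le C\,(L/\varepsilon)^4\,\mathcal N(\varepsilon/8)\,S\log_2A$, where $C$ is absolute.*

The proof is an elementary use of the standard view of discounting as random termination. The bound does not involve $H$. For CVaR and mean-variance, the two running examples of Kastner et al. (2023), $\mathcal N(\alpha)=O(1/\alpha)$. To compare spectral risk measures, we define the *horizon-free capacity per state*
$$b_\varphi(\varepsilon)=\sup_{S,H}\frac{B_{\rho_\varphi}(S,2,H,\varepsilon)}{S}.$$

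**Theorem 5.2.** *Let $\varphi$ be a spectrum. As $\varepsilon\to0$:*

1. *If $\varphi$ takes $q+1$ values, then $b_\varphi(\varepsilon)=O(\varepsilon^{-q-4})$.*
2. *If $\varphi$ takes infinitely many values, then $\log b_\varphi(\varepsilon)/\log(1/\varepsilon)\to\infty$.*
3. *In all cases $b_\varphi(\varepsilon)\le\exp(O(\varepsilon^{-1/2}))$. If $\varphi$ is sloped, then $b_\varphi(\varepsilon)=\exp(\Theta(\varepsilon^{-1/2}))$.*

*In particular, $b_\varphi$ is polynomially bounded if and only if $\rho_\varphi$ is a finite mixture of CVaRs.*

**Remark 5.3.** The condition $\varepsilon\le c/\Lambda^2$ in Theorem 3.5 has the right order. If $A=2$ and $\varepsilon\ge C/\log^2H$ with $C$ large, then part 3 bounds the capacity by $S\sqrt H$.

**Remark 5.4.** Finite mixtures of CVaRs also stand out in forecast evaluation, where they are elicitable jointly with finitely many quantiles (Fissler & Ziegel, 2016). In both settings, those quantiles determine the local utility.

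## 6 Conclusion

We determined, up to logarithmic factors, how large a model must be to plan for a sloped spectral risk measure in a large environment. The answer, $SAH/\varepsilon^2$ bits, has the same order as the number of samples needed for risk-neutral learning. One such measure is as demanding as all bounded spectral measures together, because the starting state selects among many local utilities. Among spectral measures, finite mixtures of CVaRs are the only ones with polynomial horizon-free capacity. Whether decision-aware modelling can give small risk-sensitive models in the worst case thus depends on the form of the spectrum, and mild risk aversion does not guarantee it.

## References

Aaronson, S. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.

Acerbi, C. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 2002.

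Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. On sketching quadratic forms. In *Innovations in Theoretical Computer Science*, 2016.

Arumugam, D. and Van Roy, B. Deciding what to model: Value-equivalent sampling for reinforcement learning. In *NeurIPS*, 2022.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Batra, N. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

Bäuerle, N. and Glauner, A. Minimizing spectral risk measures applied to Markov decision processes. *Mathematical Methods of Operations Research*, 2021.

Bäuerle, N. and Ott, J. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.

Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 1946.

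Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.

Bronshtein, E. M. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

Chávez, C. and Li, Y. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

Farahmand, A.-m. Iterative value-aware model learning. In *NeurIPS*, 2018.

Farahmand, A.-m., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. In *AISTATS*, 2017.

Fissler, T. and Ziegel, J. F. Higher order elicitability and Osband's principle. *Annals of Statistics*, 2016.

Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. In *NeurIPS*, 2020.

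Grimm, C., Barreto, A., Farquhar, G., Silver, D., and Singh, S. Proper value equivalence. In *NeurIPS*, 2021.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Harwood, A., Faustino, J., and Altair, A. Calculating mutual information between a reward maximizer and its environment. arXiv:2602.12963, 2026.

Hesse, W. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

Kastner, T., Erdogdu, M. A., and Farahmand, A.-m. Distributional model equivalence for risk-sensitive reinforcement learning. In *NeurIPS*, 2023.

Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., and Richardson, O. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.

Machina, M. J. "Expected utility" analysis without the independence axiom. *Econometrica*, 1982.

Pichler, A. Premiums and reserves, adjusted by distortions. *Scandinavian Actuarial Journal*, 2015.

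Richens, J., Abel, D., Bellot, A., and Everitt, T. General agents contain world models. arXiv:2506.01622, 2025.

Rowland, M., Wenliang, L. K., Munos, R., Lyle, C., Tang, Y., and Dabney, W. Near-minimax-optimal distributional reinforcement learning with a generative model. In *NeurIPS*, 2024.

Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. PAC model-free reinforcement learning. In *ICML*, 2006.

Zhao, Y., Mo, Y., Wang, Z., Tang, B., Xu, C., and Kong, F. Provable transformer context compression for in-context reinforcement learning. arXiv:2610.20004, 2026.

## A Proofs

Symbols introduced within a proof are local to it.

### A.1 Section 2 Proofs

**Proof of Proposition 2.4.** Let $\Phi(s)=\int_s^1\varphi$. For almost all $(z,s)$, the inequalities $z<F_\nu^{-1}(s)$ and $F_\nu(z)<s$ are equivalent. Fubini's theorem gives
$$\rho_\varphi(\nu)=\int_0^1\Phi(F_\nu(z))\,dz.\tag{2}$$
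Let $u_\nu(z)=c_\nu+\int_0^z\varphi(F_\nu(y))\,dy$, with $c_\nu$ chosen so that $\nu(u_\nu)=\rho_\varphi(\nu)$. The function $\Phi$ is convex, and $-\varphi(s)$ is a subgradient at $s$. Hence
$$\rho_\varphi(\mu)\ge\rho_\varphi(\nu)-\int_0^1\varphi(F_\nu)(F_\mu-F_\nu)\,dz=\mu(u_\nu),$$
with equality when $\mu=\nu$.

The functions $u_\nu$ are concave, $\varphi(0)$-Lipschitz and uniformly bounded. We take $\mathcal U$ to be their closure, which is compact. If $\varphi$ takes only the values $\varphi_i$, then $u_\nu'$ is non-increasing with values among them. This gives the stated form, which is preserved under limits. ∎

### A.2 Section 3 Proofs

**Proof of Proposition 3.2.**

*Step 1: separated levels of the spectrum.* Given $q$, we seek $\lambda\in(0,1]$, $\tau\in(0,1)$ and $a_0<\dots<a_q$ such that the windows $J_i=[a_i-\tau/q,\,a_i+\tau/q]$ lie in $[0,1]$ and
$$\Delta_i:=\varphi(a_{i-1})-\varphi(a_i)\ge\lambda\quad(1\le i\le q),\qquad|\varphi-\varphi(a_i)|\le\frac\lambda{12}\ \text{ on }J_i\quad(0\le i\le q).\tag{3}$$
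These conditions force the windows to be disjoint.

Suppose $\varphi$ takes infinitely many values. It is right-continuous and has countably many discontinuities, so there are $q+1$ continuity points in $(0,1)$ with distinct values. Then (3) holds for some $\lambda,\tau$ depending on $\varphi$ and $q$.

Suppose $\varphi$ is sloped. For an integer $n$, let $E_n$ be the set of $a\in(1/n,1-1/n)$ such that
$$|s-a|/n\le|\varphi(s)-\varphi(a)|\le n|s-a|\qquad\text{whenever }|s-a|\le1/n.$$
These sets cover the interior points at which $\varphi'$ is finite and negative, so some $E_n$ has outer measure $e>0$. Put $g=\min(e/4,1/n)$. Any $q$ intervals of radius $g/q$ have total length less than $e$. We can therefore choose $q+1$ points of $E_n$ at mutual distances at least $g/q$. By monotonicity of $\varphi$, (3) holds with $\lambda=g/(nq)$ and $\tau=g/(12n^2)$.

*Step 2: the laws.* Take an integer $d$ with $(d/16)^{q/4}\ge M$. A word in $[d]^q$ agrees in more than $q/4$ positions with at most $2^qd^{3q/4}$ words. Greedy selection therefore gives $M$ words that pairwise agree in at most $q/4$ positions. We identify each goal $j$ with one such word $(j_1,\dots,j_q)$.

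Split $[0,1]$ into $q$ equal segments, and each segment into $d$ equal cells. Let $h=1/(2qd)$ be the half-width of a cell, and let $\zeta_{il}$ be the centre of cell $l$ in segment $i$. For $y\in[0,1]^{q\times d}$, define
$$\nu[y]=2h\sum_{i,l}\Big(y_{il}\,\delta_{\zeta_{il}}+\frac{1-y_{il}}2\big(\delta_{\zeta_{il}-h}+\delta_{\zeta_{il}+h}\big)\Big).$$
This is a probability law, and it is affine in $y$. Set
$$y^{(j,1)}_{il}=\frac\lambda{\Delta_i}\mathbf 1\{l=j_i\},\qquad y^{(j,0)}=\tfrac12y^{(j,1)},\qquad\nu_o=\nu[y^o],$$
$$(1-\tau)\beta_j=a_0\delta_0+\sum_{i=1}^q\Big(a_i-a_{i-1}-\frac\tau q\Big)\delta_{\zeta_{ij_i}}+(1-a_q)\delta_1.$$
The masses on the right are non-negative and sum to $1-\tau$.

*Step 3: the response of the risk measure.* Fix $j$, and let $F$ be the distribution function of $(1-\tau)\beta_j+\tau\nu[y]$. Number the atoms of $\beta_j$ from $0$ to $q+1$. Between atoms $i$ and $i+1$, the background contributes $a_i-i\tau/q$ to $F$, and $\tau\nu[y]$ contributes between $(i-1)\tau/q$ and $(i+1)\tau/q$. So $F\in J_i$ there, whatever $y$ is.

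On the left and right halves of cell $(i,l)$, $F$ takes constant values of the form $F^-=c^--\tau hy_{il}$ and $F^+=c^++\tau hy_{il}$, where $c^\pm$ do not depend on $y$. By (2), the risk is a sum over cells of the terms $h\Phi(F^-)+h\Phi(F^+)$. Each term is a Lipschitz function of $y_{il}$ alone, with derivative $\tau h^2(\varphi(F^-)-\varphi(F^+))$ almost everywhere.

If $l=j_i$, then $F^-\in J_{i-1}$ and $F^+\in J_i$. Otherwise both lie in the same window. By (3), changing $y$ to $y'$ therefore changes the risk by $\tau h^2\langle w,y'-y\rangle$, for some $w$ satisfying
$$\big|w_{il}-\Delta_i\mathbf 1\{l=j_i\}\big|\le\lambda/6.$$
Every $y^o$ has $\ell_1$ norm at most $q$. For every such $w$, and every outcome $o$ belonging to a goal other than $j$, it follows that
$$\langle w,\,y^{(j,1)}-y^{(j,0)}\rangle\ge\frac{\lambda q}2-\frac\lambda6\cdot\frac q2\ge\frac{\lambda q}4,\qquad\langle w,\,y^{(j,0)}-y^o\rangle\ge\frac{\lambda q}2-\frac{\lambda q}4-\frac\lambda6\cdot\frac{3q}2=0.$$

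*Step 4: the margin.* Let $p,p'$ be as in Definition 3.1. One obtains $p'$ from $p$ by moving the mass of all other goals to $(j,0)$, and then moving mass $p'_{j,1}-p_{j,1}$ from $(j,0)$ to $(j,1)$. Step 3 gives the required inequality with
$$\kappa=\frac{\tau h^2\lambda q}4=\frac{\tau\lambda}{16qd^2}.$$
All the laws live on the $2qd+1\le1/\kappa$ multiples of $h$. For part 1, take $d=256$ and $q=\lceil\log_2M\rceil$. For part 2, take $d=\lceil16M^{4/q}\rceil$. ∎

Both lower bounds use the next two lemmas.

A *goal problem* of depth $T$ with $M$ goals is a controlled Markov chain whose states are split into layers $1,\dots,T$. Every transition advances one layer, and the last layer is $O=[M]\times\{0,1\}$. Each goal $j$ has an initial law $\iota_j$ on the first layer. A policy started from $\iota_j$ *wins* if it ends at $(j,1)$. It is *clean* if it almost surely ends at $(j,0)$ or $(j,1)$.

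**Lemma A.1.** *Suppose a spectral risk measure encodes $M$ goals with margin $\kappa$, and $T+1\le H$. A goal problem can be extended to an MDP by adding at most $M+2/\kappa$ states, including states $x_1,\dots,x_M$, with the following property. For every $\varepsilon$-optimal $\pi$ and every $j$, the policy for goal $j$ that $\pi$ induces from $x_j$ wins with probability at least that of any clean policy, minus $4\varepsilon/\kappa$. The rewards and added transitions do not depend on the transitions of the goal problem.*

*Proof.* For each point $z$ in the common support of Definition 3.1, add two absorbing states, with rewards $z$ and $\gamma^Tz$. All other rewards are zero. From an outcome $o$, draw $z\sim\nu_o$ and enter the state with reward $z$. From $x_j$, enter the goal problem according to $\iota_j$ with probability $\tau$. Otherwise draw $z\sim\beta_j$ and enter the state with reward $\gamma^Tz$.

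In both cases the return from $x_j$ is $\gamma^{T+1}z$. By positive homogeneity, its risk is $\gamma^{T+1}R_j(p)$, where $p$ is the law of the outcome given that the goal problem is entered. Since $\gamma^{T+1}\ge\gamma^H\ge\frac14$, the claim follows from Definition 3.1. ∎

When applying the lemma, we pad the MDP with absorbing states and duplicate actions as needed.

Next we place many small independent biases in one transition law. Storing $\varepsilon^{-2}$ bits per vertex in a related way is familiar from lower bounds for graph sketches (Andoni et al., 2016). Let $k\ge16$ be a power of two, and put
$$\delta=(2k\ln4k)^{-1/2},\qquad\mathcal V=\{0,1\}^{\log_2k},\qquad\mathcal I=\mathcal V\times\{\pm1\}.$$
For $v\in\mathcal V$ and $i=(i',i'')\in\mathcal I$, let $\chi_v(i)=i''(-1)^{\langle v,i'\rangle}$. Under the uniform law on $\mathcal I$, these functions are orthonormal and have mean zero.

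Call a *block* $\vartheta\in\{\pm1\}^{\mathcal V}$ *admissible* if $|\sum_v\vartheta_v\chi_v(i)|\le1/\delta$ for all $i$. For an admissible block and $s=\pm1$, we obtain a probability law on $\mathcal I$ with prescribed biases:
$$p_{\vartheta,s}(i)=\frac{1+s\delta\sum_v\vartheta_v\chi_v(i)}{2k},\qquad\sum_ip_{\vartheta,s}(i)\chi_v(i)=s\delta\vartheta_v.\tag{4}$$

**Lemma A.2.** *Let the coordinates of $\theta\in\{\pm1\}^K$ be grouped into blocks, and the blocks into ordered rounds. Call $\theta$ admissible if all its blocks are. For each coordinate $e$, let $\sigma_e\in[-1,1]$ be a function of the signs in earlier rounds. Then at most a fraction $2^{-K/10}$ of the admissible $\theta$ satisfy $\sum_e\sigma_e\theta_e\ge K/2$.*

*Proof.* Draw $\theta$ uniformly from $\{\pm1\}^K$. By Hoeffding's inequality and a union bound over $i'$, a block is inadmissible with probability at most $2k\exp(-1/(2k\delta^2))=\frac12$. So $\theta$ is admissible with probability at least $2^{-K/k}\ge2^{-K/16}$.

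Ordered by round, the terms $\sigma_e\theta_e$ are martingale differences bounded by one. By Azuma's inequality, their sum is at least $K/2$ with probability at most $e^{-K/8}$. Finally, $e^{-K/8}2^{K/16}\le2^{-K/10}$. ∎

**Proof of Theorem 3.3.** Let $k$ be the largest power of two not exceeding $S/(16\log_2S)$. For large $S$ we have $k\ge16$ and $\delta\ge S^{-1/2}$. The goals are the elements of $\mathcal V$. Proposition 3.2 supplies the margin $\kappa=c/\log^2S$.

The first layer has $W=\lfloor S/2\rfloor$ states, and every $\iota_v$ is uniform on them. Each such state $y$ has its own admissible block $\theta_y$. The action $s=\pm1$ at $y$ leads to $i\sim p_{\theta_y,s}$ in the second layer, which is a copy of $\mathcal I$.

There follow $\log_2k$ further copies of $\mathcal I$. At the $l$-th of these steps the agent picks a bit $v_l$. The sign is multiplied by $(-1)^{v_li'_l}$, and the $l$-th bit of the string is overwritten by $v_l$. The final state is $(v,\chi_v(i))$. We identify it with the outcome $(v,1)$ if the sign is positive, and with $(v,0)$ otherwise. The depth is $\log_2k+2\le H-1$. After applying Lemma A.1, the number of states is at most
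$$W+2k(\log_2k+1)+k+2/\kappa\le S.$$

Fix a policy, and let $\sigma_{y,v}$ be the mean of the sign it plays at $y$ when started from $x_v$. This does not depend on $\theta$. Winning goal $v$ requires $\chi_v(i)=1$. By (4), the winning probability is therefore at most
$$\frac12+\frac\delta{2W}\sum_y\sigma_{y,v}\theta_{y,v}.$$
The clean policy that plays $s=\theta_{y,v}$ and then spells $v$ wins with probability $(1+\delta)/2$.

The hypothesis on $\varepsilon$ gives $4\varepsilon/\kappa\le\delta/4$. So if the fixed policy is $\varepsilon$-optimal, then $\sum_y\sigma_{y,v}\theta_{y,v}\ge W/2$ for each $v$. We sum over $v$ and apply Lemma A.2 with one round and $K=Wk$. Each policy is $\varepsilon$-optimal for at most a fraction $2^{-K/10}$ of these kernels. Hence $B_{\rho_\varphi}\ge K/10\ge cS^2/\log S$. ∎

**Proof of Proposition 3.4.**

*Step 1: parameters.* Let $n=\lfloor H/(C_1\Lambda)\rfloor$, where $C_1$ is an absolute constant fixed in Step 2. We take $C_0$ large compared with $C_1$, so that $n\ge1$. Let $k$ be the largest power of two with
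$$2k\ln4k\le n\Big(\frac{\kappa}{224\,\varepsilon}\Big)^2.$$
By maximality, the left side is at least a third of the right side. Since $C_0\varepsilon\le\kappa\le1$, we obtain $16\le k\le H/\varepsilon^2$ and
$$\frac{224\,\varepsilon}\kappa\le\delta\sqrt n\le\frac1{10},\qquad k\ge\frac{cH\kappa^2}{\varepsilon^2\Lambda^2},\tag{5}$$
where $c$ does not depend on $C_0$.

A *label* is a pair $\ell=(\alpha,v)\in[\lfloor A/2\rfloor]\times\mathcal V$. We number the labels $1,\dots,D$, where $D=\lfloor A/2\rfloor k$. Put
$$\Gamma=(\mathbb Z_{nD^2+1})^2,\qquad w(\ell)=(\ell,\ell^2)\in\Gamma,\qquad R=\lceil40\sqrt n\rceil,\qquad\omega=2\pi/R.$$
The map $w$ has the unique-route property
$$w(\ell_1)+\dots+w(\ell_n)=n\,w(\ell)\quad\Longrightarrow\quad\ell_1=\dots=\ell_n=\ell.\tag{6}$$
Indeed, the coordinates on both sides lie in $[1,nD^2]$, so equality holds over the integers. Expanding the square then gives $\sum_t(\ell_t-\ell)^2=0$.

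*Step 2: the goal problem.* The goals are the triples $j=(b_0,z_0,\ell)\in\Gamma\times\mathbb Z_R\times[D]$, so $M=|\Gamma|RD$. The *choice states* are
$$(t,b,z,y)\in\{0,\dots,n-1\}\times\Gamma\times\mathbb Z_R\times[W],\qquad W=\Big\lfloor\frac S{2n|\Gamma|R}\Big\rfloor.$$
Here $t$ is the round, $b$ records the route, $z$ is the position of a walk, and $y$ indexes copies. Each choice state has one admissible block for each $\alpha$. We write $\theta(t,b,z,y,\ell)$ for entry $v$ of block $\alpha$, where $\ell=(\alpha,v)$. The law $\iota_j$ is uniform on the states $(0,b_0,z_0,y)$, $y\in[W]$.

A round proceeds as follows.

1. At $(t,b,z,y)$ the agent plays $(\alpha,s)$ with $s=\pm1$. An index $i$ is drawn from the law (4) for block $\alpha$ and sign $s$.
2. The agent moves to the root of a binary tree indexed by $(t,b,z,\alpha,i)$. It spells some $v\in\mathcal V$ in $\log_2k$ steps.
3. The last of these steps leads to $(t+1,\;b+w(\alpha,v),\;z+\chi_v(i),\;y')$, where $y'$ is a fresh uniform draw.

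The last round leads instead to the root of a binary tree indexed by the final pair $(b,z)$. There the agent names a goal $j=(b_0,z_0,\ell)$ in $\lceil\log_2M\rceil$ steps, with spare strings naming an arbitrary goal. The outcome is $(j,1)$ with probability
$$\mathbf 1\{b=b_0+n\,w(\ell)\}\cdot\frac{1+\sin(\omega(z-z_0))}2,$$
and is $(j,0)$ otherwise.

Each of $n,k,D,|\Gamma|,R,M$ and $1/\kappa$ is at most an absolute power of $AH/\varepsilon$, with exponent independent of $C_0$ and $C_1$. The depth $n(1+\log_2k)+\lceil\log_2M\rceil+1$ is therefore $O(n\Lambda)$, and we fix $C_1$ so that it is at most $H-1$.

Apply Lemma A.1. The number of states other than choice states does not involve $W$, so it is at most $S/2$ when $C_0$ is large. There are between $S/4$ and $S/2$ choice states. The total number of signs is thus
$$K=n|\Gamma|RWD\ge SAk/12.$$

*Step 3: the winning probability.* Fix $j=(b_0,z_0,\ell)$ with $\ell=(\alpha,v)$. Call a policy for $j$ *direct* if it uses the label $\ell$ in every round and then names $j$. Direct policies are clean.

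By (6), a trajectory that uses any other label cannot win. Given any policy, we follow it until it is about to depart from $\ell$, and then continue directly with sign $+1$. At the end we name $j$. This produces a direct policy, does not lower the winning probability, and makes no use of $\theta$.

Consider a direct policy. Let $s_t$ be its sign in round $t$, let $\xi_t=\chi_v(i_t)$ be the step of the walk, and let $Y_t=\sum_{t'<t}\xi_{t'}\in\mathbb Z$. Put
$$\Theta_t=\theta\big(t,\;b_0+t\,w(\ell),\;z_0+Y_t,\;y_t,\;\ell\big).$$
By (4), the conditional mean of $\xi_t$, given the history up to and including $s_t$, is $\delta s_t\Theta_t$. The addition formula for the sine gives
$$\mathbb E\sin(\omega Y_{t+1})=\cos\omega\;\mathbb E\sin(\omega Y_t)+\delta\sin\omega\;\mathbb E[s_t\Theta_t\cos(\omega Y_t)].$$
Iterating,
$$\mathbb E\sin(\omega Y_n)=\delta\sin\omega\sum_{t<n}(\cos\omega)^{n-1-t}\,\mathbb E[s_t\Theta_t\cos(\omega Y_t)].$$

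We have $n\omega^2\le1/40$, so $1-(\cos\omega)^n\le1/80$. Splitting $Y_t$ into a martingale and a drift gives $\|Y_t\|_2\le\sqrt n+n\delta\le1.1\sqrt n$. Hence $\mathbb E[1-\cos(\omega Y_t)]\le1.21/80$. These two errors add up to less than $0.03$. Define
$$Q_j=\frac1n\sum_{t<n}\mathbb E[s_t\Theta_t],\qquad g=\frac{n\delta\sin\omega}2.$$
Then the winning probability is within $0.03g$ of $\frac12+gQ_j$.

Since $40\sqrt n\le R\le41\sqrt n$, we have $g\ge\delta\sqrt n/14$. By (5), $4\varepsilon/\kappa\le g/4$. The direct policy with $s_t=\Theta_t$ has $Q_j=1$. By Lemma A.1, the direct version of an $\varepsilon$-optimal policy therefore satisfies
$$Q_j\ge0.97-0.25-0.03=0.69\qquad\text{for every }j.\tag{7}$$

*Step 4: reading the signs from the policy.* Fix a policy for the MDP, and take its direct version for each goal. Let $\bar s_j(t,z,y)$ be the conditional mean of $s_t$ for goal $j$, given that the round-$t$ choice state has position $z$ and copy index $y$. We set it to zero if an earlier block is inadmissible or the conditioning event is null. It depends on $\theta$ only through the rounds before $t$.

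Let $\mu_t$ be the law modulo $R$ of a simple symmetric random walk after $t$ steps. Each $\xi_t$ has conditional mean in $[-\delta,\delta]$ given the earlier steps. By the chain rule, the law of $(\xi_0,\dots,\xi_{n-1})$ has relative entropy at most $n\delta^2$ from the uniform law. By Pinsker's inequality, the law of $Y_t$ modulo $R$ is within $\sqrt{2n}\,\delta\le0.15$ of $\mu_t$ in $\ell_1$. The index $y_t$ is uniform and independent of $Y_t$. Hence
$$\mathbb E[s_t\Theta_t]\le0.15+\frac1W\sum_{z,y}\mu_t(z-z_0)\,\bar s_j(t,z,y)\,\theta\big(t,\,b_0+t\,w(\ell),\,z,\,y,\,\ell\big).\tag{8}$$
Define
$$\sigma(t,b,z,y,\ell)=\sum_{z_0\in\mathbb Z_R}\mu_t(z-z_0)\;\bar s_{(b-t\,w(\ell),\,z_0,\,\ell)}(t,z,y).$$
This lies in $[-1,1]$ and depends only on the rounds before $t$.

Now average (8) over $t$ and over all goals. If the policy is $\varepsilon$-optimal for an admissible $\theta$, then (7) gives
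$$\frac1K\sum_e\sigma_e\theta_e\ge0.69-0.15>\frac12.$$
By Lemma A.2, each policy is $\varepsilon$-optimal for at most a fraction $2^{-K/10}$ of these kernels. Thus $B_\rho\ge K/10\ge SAk/120$, and (5) completes the proof. ∎

**Proof of Theorem 3.5.** By Proposition 3.2, $\rho_\varphi$ encodes $\lceil(AH/\varepsilon)^{C_0}\rceil$ goals with margin $\kappa=c'/\Lambda^2$, where $c'$ depends only on $\varphi$. If $c\le c'/C_0$, the hypothesis on $\varepsilon$ gives $\kappa\ge C_0\varepsilon$. Now apply Proposition 3.4. ∎

**Proof of Corollary 3.6.** Take the reward function from the proof of Theorem 3.5. Partition $[0,1]^{S|\Pi|m}$ into $2^{S|\Pi|mb}$ cubes of side $2^{-b}$. For each cube that contains the statistics of some kernel, keep one such kernel. With the given planner, the kept kernels form an $\varepsilon$-sufficient set. Its capacity is at most $S|\Pi|mb$, and Theorem 3.5 gives the claim. ∎

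### A.3 Section 4 Proofs

Let $\mathcal F_t$ be the history up to and including $A_t$, and let $Y^u_t=V^u_t(X_t,Z_t)$. By (1), under any policy in the true kernel,
$$\mathbb E[Y^u_{t+1}-Y^u_t\mid\mathcal F_t]=e^u_t-g^u_t,$$
where $g^u_t\ge0$, with equality when $A_t$ is a maximizer in (1). Summing over $t$ gives
$$\mathbb E\,u(Z_T)-V_0^u(x,0)=\mathbb E\sum_{t<T}(e^u_t-g^u_t).\tag{9}$$

**Proof of Proposition 4.2.** Every $u\in\mathcal U$ is a constant plus $L$ times a member of $\mathcal L$. Also $|Z-Z_T|\le\gamma^T$. Put $\Delta=L(\mathcal E(\tilde P)+\gamma^T)$. Let $\tilde u$ and $\tilde\pi$ be the utility and policy that the planner chooses at $x$. By (9), for every policy $\pi$ and every $u\in\mathcal U$,
$$\mathbb E^\pi u(Z)\le V^u_0(x,0)+\Delta\le V^{\tilde u}_0(x,0)+\Delta\le\mathbb E^{\tilde\pi}\tilde u(Z)+2\Delta\le\rho(\eta^{\tilde\pi}(x))+2\Delta.$$
Taking the supremum over $u$ and $\pi$ finishes the proof. ∎

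**Proof of Theorem 4.3.**

*Step 1: nets.* Let $\mathcal L_0=\{0\}$. For $j\ge1$, let $\mathcal L_j\subset\mathcal L$ consist of the $2^{2^j}$ functions with slope $\pm1$ on each dyadic interval of length $2^{-j}$.

Every $u\in\mathcal L$ is within $2^{-j}$ of some $u_j\in\mathcal L_j$. For $j\ge1$, choose the slopes from left to right so as to stay within $2^{-j}$ of $u$ at the next dyadic point. Between dyadic points, $u_j-u$ is monotone. Set
$$J=\lceil\log_2(32T/\varepsilon)\rceil,\qquad\alpha=\frac\varepsilon{256J},\qquad b_j=3\cdot2^{-j},\qquad\lambda_j=\frac\alpha{b_j}.$$

*Step 2: corrections.* A *correction at scale* $j\in[J]$ consists of:

- a pair $(x,a)$, a time $t<T$ and a sign $s=\pm1$;
- a multiple $z$ of $\alpha/(6T)$ in $[0,1-\gamma^{t+1}]$;
- functions $v\in\mathcal L_j$ and $v'\in\mathcal L_{j-1}$ with $\|v-v'\|_\infty\le b_j$.

To apply it to a kernel $\tilde P$, compute in $\tilde P$ the function
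$$f(y)=s\big(V^v_{t+1}(y,z)-V^{v'}_{t+1}(y,z)\big),$$
and replace the row $q=\tilde P(\cdot\,|\,x,a)$ by
$$q'(y)=q(y)\big(1+\lambda_j(f(y)-q(f))\big).$$
The recursion (1) is non-expansive in the utility, so $|f|\le b_j$. Hence $|\lambda_j(f-q(f))|\le2\alpha\le\frac12$, and $q'$ is a probability vector that is positive whenever $q$ is. Applying a given correction does not require knowledge of $P$.

Start from the uniform kernel and track
$$\Psi=\sum_{x,a}\mathrm{KL}\big(P(\cdot\,|\,x,a)\,\big\|\,\tilde P(\cdot\,|\,x,a)\big).$$
Initially $\Psi\le SA\ln S$. As long as some correction, at some scale $j$, lowers $\Psi$ by at least $\alpha\lambda_j/T$, apply it. Since $\Psi\ge0$, the process stops.

*Step 3: capacity.* Let $\Lambda'=\log_2(SAH/\varepsilon)$. A correction at scale $j$ has a prefix-free description of at most $2^{j+1}+C\Lambda'$ bits. The number of bits per unit decrease of $\Psi$ is therefore at most
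$$(2^{j+1}+C\Lambda')\,\frac{b_jT}{\alpha^2}\le\frac{C\Lambda'T}{\alpha^2}.$$
Since $T\le CH\Lambda'$ and $J\le C\Lambda'$, the whole sequence takes at most $CSAH\Lambda'^5/\varepsilon^2$ bits. Let $\mathcal M$ be the set of kernels generated from the uniform kernel by sequences of at most this description length. It has the stated size, does not depend on $P$, and contains the final kernel.

*Step 4: the error in one row.* From now on $\tilde P$ is the final kernel. Consider any correction. Write $p=P(\cdot\,|\,x,a)$ and $D=p(f)-q(f)$, and choose its sign so that $D\ge0$. We have $\lambda_jD\le\frac12$, and $\ln(1+w)\ge w-w^2$ for $|w|\le\frac12$. The correction would therefore lower $\Psi$ by
$$\sum_yp(y)\ln\big(1+\lambda_j(f(y)-q(f))\big)\ge\lambda_jD-\lambda_j^2(\mathrm{Var}_pf+D^2)\ge\frac{\lambda_jD}2-\lambda_j^2\mathrm{Var}_pf.$$
The process has stopped, so $D\le2\alpha/T+2\lambda_j\mathrm{Var}_pf$.

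Now let $z\in[0,1-\gamma^{t+1}]$ be arbitrary. Value functions of utilities in $\mathcal L$ are $1$-Lipschitz in $z$, so rounding $z$ down to the grid changes $f$ by at most $h=\alpha/(3T)$. This changes $D$ by at most $2h$. It changes $\mathrm{Var}_pf$ by at most $2b_jh$, and hence changes $2\lambda_j\mathrm{Var}_pf$ by at most $h$. For all $z$, then,
$$|p(f)-q(f)|\le\frac{3\alpha}T+2\lambda_j\mathrm{Var}_pf.\tag{10}$$

*Step 5: total variance.* Write $\mathcal E=\mathcal E(\tilde P)$, which is at most $2T$. Fix $u\in\mathcal L$, a policy and a starting state.

For any $v\in\mathcal L$, the range of $v$ has length at most one, so (9) gives $\mathbb E\sum_tg^v_t\le1+\mathcal E$. The expected total absolute drift of $Y^v$ is therefore at most $1+2\mathcal E$.

Let $W_t=Y^{u_j}_t-Y^{u_{j-1}}_t$, and let $d_t=\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]$. Then $|W_t|\le b_j$ and $\mathbb E\sum_t|d_t|\le2(1+2\mathcal E)$. Moreover,
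$$\mathbb E[W_{t+1}^2\mid\mathcal F_t]\ge\mathrm{Var}(W_{t+1}\mid\mathcal F_t)+W_t^2-2b_j|d_t|.$$
Taking expectations and summing,
$$\mathbb E\sum_{t<T}\mathrm{Var}(W_{t+1}\mid\mathcal F_t)\le b_j^2+4b_j(1+2\mathcal E).$$

Since $Z_{t+1}$ is $\mathcal F_t$-measurable, this conditional variance is the variance in (10) with $(x,a)=(X_t,A_t)$, $z=Z_{t+1}$, $v=u_j$ and $v'=u_{j-1}$. Using $b_j\le\frac32$, we obtain
$$\mathbb E\sum_{t<T}\big|e^{u_j}_t-e^{u_{j-1}}_t\big|\le3\alpha+2\alpha b_j+8\alpha(1+2\mathcal E)\le16\alpha(1+\mathcal E).$$

*Step 6: chaining.* We have $e_t^{u_0}=0$ and $\sum_t|e_t^u-e_t^{u_J}|\le2T2^{-J}\le\varepsilon/16$. Summing over scales and taking the supremum in Definition 4.1,
$$\mathcal E\le\frac\varepsilon{16}+16J\alpha(1+\mathcal E)=\frac\varepsilon8+\frac{\varepsilon\,\mathcal E}{16}.$$
Hence $\mathcal E\le\varepsilon/4$. Since also $\gamma^T\le\varepsilon/4$, Proposition 4.2 gives the planning guarantee. ∎

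### A.4 Section 5 Proofs

**Proof of Proposition 5.1.** Let $m=\lceil(12L/\varepsilon)^2\rceil$. The agent simulates $m$ clocks. After action $A_t$, each clock that is still running stops independently with probability $1-\gamma$. Each clock that stops scores a point, independently, with probability $r_t=r(X_t,A_t)$. Let $I_t$ be the number of running clocks and $J_t$ the score at time $t$, and put $\hat Z=J_\infty/m$.

Consider any policy, including one that reads these counters. We have $I_t\sim\mathrm{Bin}(m,\gamma^t)$, and $J_{t+1}-J_t$ is conditionally $\mathrm{Bin}(I_t,(1-\gamma)r_t)$. So $J_\infty-\sum_t(1-\gamma)I_tr_t$ is the limit of a centred martingale, with variance at most $\sum_t(1-\gamma)m\gamma^t=m$. Also
$$\sum_t(1-\gamma)\,\mathbb E\big|I_t/m-\gamma^t\big|\le\sum_t\frac{(1-\gamma)\gamma^{t/2}}{\sqrt m}\le\frac2{\sqrt m}.$$
Together these give $\mathbb E|\hat Z-Z|\le3/\sqrt m$.

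Let $v$ be $L$-Lipschitz. Maximizing $\mathbb E\,v(\hat Z)$ is a total-reward problem on the finite state space of triples $(X_t,I_t,J_t)$, and it terminates almost surely under every policy. Such a problem has a deterministic stationary policy that is optimal from every state (Bertsekas & Tsitsiklis, 1991). This policy is a table of at most $S(m+1)^2$ actions. From every starting state, it maximizes $\mathbb E\,v(Z)$ to within $6L/\sqrt m\le\varepsilon/2$.

Store one table for each of the $\mathcal N=\mathcal N(\varepsilon/8)$ covering functions. For each $x$, take a policy $\pi_x$ that is $\varepsilon/4$-optimal at $x$, and take $u_x\in\mathcal U$ with $\rho(\eta^{\pi_x}(x))=\mathbb E^{\pi_x}u_x(Z)$. Store the index of a covering function for $u_x$. When the corresponding table is run from $x$, its risk is at least
$$\mathbb E\,u_x(Z)\ge\mathbb E^{\pi_x}u_x(Z)-\frac\varepsilon2-\frac\varepsilon4.$$
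The resulting policy is therefore $\varepsilon$-optimal. There are at most $A^{S(m+1)^2\mathcal N}\mathcal N^S$ such descriptions, which gives the bound. ∎

**Proof of Theorem 5.2.** Let $L=\varphi(0)$.

For part 1, round each $\zeta_i$ in Proposition 2.4 down to a multiple of $\alpha/L$. This shows that $\mathcal N(\alpha)\le(1+L/\alpha)^q$, and Proposition 5.1 applies.

For part 2, fix $a\ge1$. Take $A=2$, $H=\varepsilon^{-a}$ and $S=M=\lceil(2H/\varepsilon)^{C_0}\rceil$. With $q$ large in terms of $a$, Proposition 3.2 gives a margin $\kappa\ge c\sqrt\varepsilon$, where $c$ depends on $\varphi$ and $a$. For small $\varepsilon$ we have $\kappa\ge C_0\varepsilon$ and $H\ge C_0\Lambda$. Proposition 3.4 then yields
$$b_\varphi(\varepsilon)\ge\frac{c\,\varepsilon^{-a-1}}{\Lambda^2}\ge\varepsilon^{-a}$$
for all sufficiently small $\varepsilon$. Since $a$ was arbitrary, part 2 follows.

For part 3, the concave $L$-Lipschitz functions on $[0,1]$ that vanish at $0$ have a uniform $\alpha$-net of size $\exp(C\sqrt{L/\alpha})$ (Bronshtein, 1976). Propositions 2.4 and 5.1 give the upper bound.

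For the lower bound, let $\varphi$ be sloped, and take $A=2$ and $H=2^{c_1/\sqrt\varepsilon}$. For small $\varepsilon$ we have $\Lambda\le2c_1/\sqrt\varepsilon$. If $c_1$ is small enough and $S$ is large, the hypotheses of Theorem 3.5 hold. That theorem gives $b_\varphi(\varepsilon)\ge c\,\varepsilon\,2^{c_1/\sqrt\varepsilon}$. ∎

## B Limitations and future work

Our bounds are worst-case, and the lower bounds use the requirement that one model or policy serves every starting state. For a single starting state, one table from the proof of Proposition 5.1 is enough.

Theorem 3.5 needs $S$ to be a large polynomial in $AH/\varepsilon$. Theorem 3.3 treats small state spaces at high accuracy, and we have not determined the capacity in the range between them. We have not optimized the logarithmic factors, or the exponent for finite mixtures of CVaRs.

Theorem 4.3 is an existence result. Its construction reads the true kernel and searches over exponentially many corrections, so finding a comparable model efficiently from data is a separate problem. Finally, our classification covers spectral risk measures. We do not know whether the number of local utilities governs the capacity of other law-invariant risk measures in the same way.
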